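# How Much Can a Lagrange Multiplier Model Overfit?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learning problem has one constraint per example, the Lagrange multipliers can be produced by a second learned model. The known generalization bound for this method pays for the Rademacher complexity of that model, and says nothing once the model is large. We ask how much overfitting the *worst* multiplier model can cause, and answer for every constraint class, with upper and lower bounds that match in terms of a new packing quantity. The gap between population and training violation is at most of the order of the square root of the Rademacher complexity of the constraints alone, and the square root is necessary. For linear classifiers in $d$ dimensions, the worst gap is $\Theta(\sqrt{\log n/n})$ for deterministic classifiers and $\Theta(n^{-(d+1)/(4d+2)})$ for stochastic ones. The latter rate is attained, at every equilibrium of the training game, by sharing an intermediate number of multipliers. Very small and very large numbers both give $O(n^{-1/2})$.

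## 1 Introduction

Requirements such as per-query fairness place a separate constraint on every possible input. Narasimhan et al. [1] handle these with a *multiplier model*, which maps an input to its Lagrange multiplier. They measure the violation $\Phi$ of a predictor by the largest expected penalty that the model can impose on it. Their Theorem 2 bounds $\Phi$ by its training value $\hat\Phi$, plus the Rademacher complexities of the constraint class and of the multiplier class.

This suggests that richer multiplier models generalize worse. However, the richest model of all, containing every function into $[0,1]$, is harmless. It turns $\Phi$ into an expected hinge loss, which generalizes as well as the constraints do. A single constant multiplier is harmless too. Could a model between these extremes be worse than both, and if so, by how much?

We make four contributions: (i) in Section 4, we show that sharing very many multipliers is as safe as sharing very few; (ii) in Section 5, we identify, for every constraint class, the smallest term that can replace the multiplier complexity for all models at once; (iii) in Sections 5.1 and 5.2, we deduce a tight square-root law and a description by metric entropy; (iv) in Section 6, we find the exact rates for linear classifiers, and show that the trained stochastic classifier really does overfit at the worst-case rate.

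## 2 Related Work

The closest result is Theorem 2 of [1]. The subgroup fairness bounds of Kearns et al. [2] likewise add the complexities of both players. Cotter et al. [3] remove the *predictor's* complexity from constraint generalization by training on two datasets. Boero et al. [4] study pointwise constraints with one free multiplier per example. Boero, Nixon and Ribeiro [5] give feasibility guarantees for parameterized multipliers with no multiplier complexity term. They assume a strongly convex objective and a Slater condition, and pay for the model's error in approximating the optimal multiplier. We assume only boundedness.

It is classical that a sampled maximum overestimates the true maximum on average [6]. Together with a covering argument, this easily gives *some* bound free of the multiplier class. Our contribution is to determine the right one. For stable algorithms on smooth minimax problems, Ozdaglar et al. [7] bound the same one-sided gap by the square root of the stability, times a norm of the maximizer. Hu et al. [8] characterize the sample complexity of outcome indistinguishability by metric entropy, up to polynomial factors in the accuracy, using a specially designed learner.

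Several of our ingredients come from elsewhere. Definition 1 is a variant of the convexified packing of Artstein et al. [9], and the entropy equation of Section 5.2 is familiar from nonparametric estimation [10]. Our upper bound uses the fact that a digraph's fractional domination number is at most twice its independence number [11]. Section 6 combines the usual bump construction from nonparametric regression with an embedding argument of Mao et al. [12].

## 3 Measuring Constraint Overfitting

Let $x_1,\dots,x_n$ be i.i.d. from a distribution $P$ on $\mathcal X$, with $n\ge3$. Write $Pf$ and $P_nf$ for population and sample means. A predictor is represented by its constraint function $h:\mathcal X\to[-1,1]$, which we would like to be nonpositive, and $\mathcal H$ is the class of these functions. A stochastic predictor is represented by its expected constraint function.

A multiplier model is any nonempty class $\Lambda$ of functions $\mathcal X\to[0,1]$. As in [1], the population and training violations are

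$$\Phi(h)=\sup_{\lambda\in\Lambda}P\lambda h,\qquad \hat\Phi(h)=\sup_{\lambda\in\Lambda}P_n\lambda h .$$

We study the gap of a given model, and that of the worst model:

$$\Delta_n(\mathcal H,\Lambda)=\mathbb E\sup_{h\in\mathcal H}\big(\Phi(h)-\hat\Phi(h)\big)_+,\qquad \Delta_n(\mathcal H)=\sup_\Lambda\Delta_n(\mathcal H,\Lambda).$$

By McDiarmid's inequality, the supremum over $h$ exceeds its mean by at most $\sqrt{2\log(1/\delta)/n}$ with probability $1-\delta$, so we state results in expectation. The gap is one-sided, as in [1], because this is the direction that certifies feasibility.

Let $\mathcal R_n=\mathbb E\sup_{h\in\mathcal H}|\frac1n\sum_i\sigma_ih(x_i)|$, where the $\sigma_i$ are independent uniform signs. The letters $c,C$ denote positive universal constants, and $c_d,C_d$ may depend on $d$. For measurability, we assume that each class has a countable subclass that is dense in $L_1(Q)$ for every distribution $Q$.

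## 4 Simple Example: Shared Multipliers

Partition $\mathcal X$ into $m$ groups of equal probability, with indicators $\mathbf 1_1,\dots,\mathbf 1_m$. Give each group one multiplier:

$$\Lambda_m=\Big\{\sum_a\gamma_a\mathbf 1_a:\gamma\in[0,1]^m\Big\}.$$

Then $\Phi(h)=\sum_a(P\mathbf 1_ah)_+$. The Rademacher complexity of this model grows like $\sqrt{m/n}$, and is of constant order once $m\ge n$. The gap behaves differently.

**Theorem 1.** *For every $\mathcal H$ and $m$,*

$$\Delta_n(\mathcal H,\Lambda_m)\le C\Big(\mathcal R_n+n^{-1/2}+\min\big\{\sqrt{m/n},\ \mathcal R_m\big\}\Big).$$

*Proof.* See Appendix A.2. □

**Discussion:** In the term $\mathcal R_m$, the number of multipliers plays the role of a sample size, so adding multipliers eventually helps. If $\mathcal R_m$ is of order $m^{-1/2}$, the bound rises to $n^{-1/4}$ at $m=\sqrt n$, and returns to $n^{-1/2}$ at $m=n$. Section 6 shows that the true gap also has a peak.

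## 5 Characterization & Analysis

An unlucky sample can make the best multiplier for $h$ look weak. This causes no harm if another multiplier is nearly as good and takes over. Overfitting therefore requires many predictors, each depending on a multiplier of its own.

**Definition 1.** (**Exposed family**) *Functions $h_1,\dots,h_M$ are $\epsilon$-exposed if there are $\lambda_1,\dots,\lambda_M:\mathcal X\to[0,1]$ such that*

$$P\lambda_jh_j\ge P\lambda_kh_j+\epsilon\qquad\text{for all }k\ne j.$$

It also requires enough sampling noise. Let

$$\psi_\tau(a)=\min\{|a|,a^2/\tau\},\qquad w_r(h)=\inf_{\tau>0}\{P\psi_\tau(h)+r\tau\}.$$

With $r=(\log M)/n$, this measures the largest of $M$ randomly signed sample averages of $h$. It is of order $\min\{1,\sqrt r\}$ whenever $Ph^2$ is bounded below.

**Definition 2.** (**Exposure radius**) *Call $\epsilon>0$ admissible if $\mathcal H$ contains an $\epsilon$-exposed family $h_1,\dots,h_M$, with $M\ge2$, such that $w_{(\log M)/n}(h_j)\ge\epsilon$ for all $j$. The exposure radius $\kappa_n$ is the supremum of the admissible $\epsilon$, or $0$ if there are none.*

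**Theorem 2.** *For every $\mathcal H$ and every atomless $P$,*

$$c\,\kappa_n-Cn^{-1/2}\ \le\ \Delta_n(\mathcal H)\ \le\ C\big(\kappa_n+\mathcal R_n+n^{-1/2}\big).$$

*The upper bound holds for every $P$, and finite models suffice for the lower bound.*

*Proof.* See Appendices A.3 and A.4. □

The bound of [1] already contains terms of order $\mathcal R_n$ and $n^{-1/2}$. Up to those terms and universal constants, $\kappa_n$ is thus exactly what must replace the multiplier complexity in a bound valid for all models. Like Theorem 2 of [1], our theorem does not require $0\in\Lambda$. The models $\Lambda_m$ used in Section 6 do contain zero.

### 5.1 A Square-root Law

**Corollary 1.** *For every $\mathcal H$, $P$ and $\Lambda$,*

$$\Delta_n(\mathcal H,\Lambda)\le C\big(\sqrt{\mathcal R_n}+n^{-1/2}\big).$$

*Conversely, for all $n\ge C$ and integers $m\in[\sqrt n,n]$, there is a class with $\mathcal R_n\le m/n$ and $\Delta_n(\mathcal H)\ge c\sqrt{m/n}$.*

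*Proof.* See Appendix A.5. □

Taking mixtures leaves $\mathcal R_n$ unchanged. Hence the training feasibility guarantee for mixed equilibria [1, Theorem 1] carries over to the population, at this additive cost, for multiplier networks of any size. One can also take $\Lambda$ to be a family of subgroup indicators, even one of infinite VC dimension.

### 5.2 Comparison with Metric Entropy

Let $N(\epsilon)$ be the largest size of a subset of $\mathcal H$ with pairwise $L_1(P)$ distances at least $\epsilon$. Define $\epsilon_n=\sup\{\epsilon>0:\log N(\epsilon)\ge n\epsilon^2\}$, with $\sup\emptyset=0$.

**Corollary 2.** *We always have $\kappa_n\le2\epsilon_n$. If $Ph^2\ge v$ for all $h\in\mathcal H$, then also $\kappa_n\ge cv\,\epsilon_n/\log n-Cn^{-1/2}$.*

*Proof.* See Appendix A.6. □

Covering at a single scale gives the rate $\epsilon_n$, which chaining often improves polynomially for ordinary losses. Against the worst multiplier model, no class with $v$ bounded below admits more than a logarithmic improvement. We do not know whether this logarithm can be removed.

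## 6 Case Study: Linear Classifiers

Let $x=(z,y)$, where $z$ is uniform on $[0,1]^d$ and $y\in\{0,1\}$ is an independent fair coin. A deterministic classifier $f(z)$ is the indicator of an open or closed halfspace, and a stochastic classifier is a mixture of these. We minimize the acceptance rate subject to accepting every positive example, so $h(x)=y-f(z)$. This is feasible, since $f\equiv1$ is allowed.

Call the two constraint classes $\mathcal H_{\rm det}$ and $\mathcal H_{\rm sto}$. They have the same Rademacher complexity, $\mathcal R_n\le C_d/\sqrt n$.

Let $\Lambda_m$ share multipliers over a grid of $m$ congruent cubes. The training game of [1] has payoff

$$\mathcal L(f,\lambda)=P_nf+R\,P_n\lambda(y-f).$$

It is affine in each argument, so we identify mixed strategies with their means. A pair $(f^*,\lambda^*)$ is a $\delta$-equilibrium if $\sup_\lambda\mathcal L(f^*,\lambda)-\inf_f\mathcal L(f,\lambda^*)\le\delta$.

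**Theorem 3.** *Suppose $C_d\le m\le c_d\,n^{d/(2d+1)}$. With probability at least $0.9$, the following holds for all $R\ge2$ and $\delta\ge0$. An exact equilibrium exists, and every $\delta$-equilibrium satisfies*

$$\hat\Phi(y-f^*)\le\delta,\qquad \Phi(y-f^*)\ge\tfrac1{32}\sqrt{m/n}-\delta .$$

**Corollary 3.** *Up to constants depending on $d$, for large $n$,*

$$\Delta_n(\mathcal H_{\rm det})\asymp\sqrt{\frac{\log n}{n}},\qquad \Delta_n(\mathcal H_{\rm sto})\asymp n^{-\frac{d+1}{4d+2}} .$$

*Proofs.* See Appendices A.7 and A.8. □

Table 1: Generalization gaps for linear classifiers in fixed dimension.

| Multiplier model | Deterministic | Stochastic |
|---|---|---|
| One shared multiplier | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Worst model | $\Theta(\sqrt{\log n/n})$ | $\Theta(n^{-(d+1)/(4d+2)})$ |
| $m\ge n$ shared multipliers | $O(n^{-1/2})$ | $O(n^{-1/2})$ |

With a fixed number of average constraints, randomizing a classifier costs nothing in generalization. Here it changes the exponent to $1/3$ when $d=1$, and to nearly $1/4$ when $d$ is large. Moreover, a plain grid of about $n^{d/(2d+1)}$ multipliers overfits as much as any multiplier model can.

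## Broader Impact

Our upper bounds justify using large multiplier models when the aim is to certify a small population violation. They do not say that a small training violation is achievable, or that a small $\Phi$ protects each individual. Our lower bounds show that group constraints can hold exactly on the training set and fail by much more than the classifier's complexity suggests.

## A Proofs

### A.1 Tools

We use symmetrization and scalar contraction [13] freely, and write $P_n\sigma f=\frac1n\sum_i\sigma_if(x_i)$. For $a\in\mathbb R^n$ and $u>0$, let $K(a,u)=\inf_b\{\|b\|_1+u\|a-b\|_2\}$. We also use the following results.

- **(F1)** [14] There is $c_0\ge1$ such that $\Pr(\langle\sigma,a\rangle\ge K(a,u)/c_0)\ge e^{-c_0u^2}/c_0$ for all $a$ and $u$.
- **(F2)** [15] For finite $T\subset\mathbb R^n$, $Z=\max_{a\in T}|\langle\sigma,a\rangle|$ and $p\ge1$, we have $(\mathbb EZ^p)^{1/p}\le C(\mathbb EZ+\max_{a\in T}K(a,\sqrt p))$.
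- **(F3)** [16] If $\phi$ is $L$-Lipschitz on a subset of $\mathbb R^2$, then $\mathbb E\sup\sum_i\sigma_i\phi(a_i,b_i)\le\sqrt2L\,\mathbb E\sup\sum_i(\sigma_ia_i+\sigma_i'b_i)$. The suprema range over any set of pairs $(a,b)$, and $\sigma'$ is an independent copy of $\sigma$.
- **(F4)** [17, Sudakov minoration for Bernoulli processes] If $T\subset[-1,1]^n$ has pairwise Euclidean distances at least $b$, then $\mathbb E\max_{a\in T}\langle\sigma,a\rangle\ge c\min\{b\sqrt{\log|T|},b^2\}$.
- **(F5)** [18] If a graph has adjacency matrix $E$ and independence number $\alpha$, then $p^\top(I+E)p\ge1/\alpha$ for every probability vector $p$.
- **(F6)** [19, Theorem 2.6.9] If a uniformly bounded class has $L_2(P)$ covering numbers $O(\epsilon^{-V})$, then its closed convex hull has log covering numbers $O(\epsilon^{-2V/(V+2)})$.

Let $\hat w_r$ denote $w_r$ computed under $P_n$.

**Lemma 1.** *Let $|h|\le1$.*

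(a) *$w_r(h)$ is nondecreasing in $r$, and $w_{br}(h)\le b\,w_r(h)$ for $b\ge1$. Also $\min\{Ph^2,2\sqrt{rPh^2}\}\le w_r(h)\le2\sqrt r$, and $w_r(h)=P|h|$ for $r\ge1/4$.*

(b) *With $a=(h(x_i))_i$, we have $K(a,\sqrt{nr})\le n\hat w_r(h)\le2K(a,\sqrt{nr})$.*

(c) *If $|f|\le|h|$, then $\mathbb E_\sigma\exp(nP_n\sigma f/\tau)\le\exp(nP_n\psi_\tau(h)/\tau)$.*

(d) *$\mathbb E\sup_{h\in\mathcal H,\,r>0}|\hat w_r(h)-w_r(h)|\le C(\mathcal R_n+n^{-1/2})$.*

*Proof.* (a) The first two claims are immediate. The others follow from $h^2/\max\{1,\tau\}\le\psi_\tau(h)\le1/\tau$ and $|h|-\tau/4\le\psi_\tau(h)\le|h|$.

(b) Put $u=\sqrt{nr}$. Given $\tau$, take $b_i=a_i\mathbf 1\{|a_i|>\tau\}$. Then

$$K(a,u)\le\|b\|_1+\|a-b\|_2^2/\tau+u^2\tau=\sum_i\psi_\tau(a_i)+u^2\tau.$$

Conversely, $\psi_\tau$ is 2-Lipschitz, so $\sum_i\psi_\tau(a_i)\le2\|b\|_1+\|a-b\|_2^2/\tau$ for every $b$. Add $u^2\tau$ and optimize over $\tau$ and $b$.

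(c) Use $\log\cosh t\le\min\{|t|,t^2\}$.

(d) The difference is at most $\sup_\tau|(P-P_n)\psi_\tau(h)|$. We may restrict to $\tau\le1$, since $\psi_\tau(h)=\psi_1(h)/\tau$ for $\tau\ge1$. Symmetrize, and adjoin $h=0$ to remove the absolute value at the cost of a factor of 2. The map $(a,\tau)\mapsto\psi_\tau(a)$ is $\sqrt5$-Lipschitz, so (F3) gives the claim. □

### A.2 Proof of Theorem 1

The supremum defining $\Phi$ is attained at one of the $2^m$ vertices of $\Lambda_m$. For each vertex $\lambda$, the variable $\sup_h|(P-P_n)\lambda h|$ has mean at most $C\mathcal R_n$ and bounded differences $2/n$. The expected maximum over vertices is therefore at most $C(\mathcal R_n+\sqrt{m/n})$.

For the other bound, extend the sample to an infinite i.i.d. sequence. Draw an independent $N\sim\text{Poisson}(n)$, and set $\tilde Pf=\frac1n\sum_{i\le N}f(x_i)$. For $|f|\le1$ we have $|(\tilde P-P_n)f|\le|N-n|/n$, which has mean at most $n^{-1/2}$.

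The processes $U_a(h)=\tilde P\mathbf 1_ah$ are independent across groups, and $\Phi(h)\le\sum_a\mathbb E(U_a(h))_+$ by Jensen's inequality. Symmetrizing *over groups* and contracting gives, with $s=\sum_a\sigma_a\mathbf 1_a$,

$$\Delta_n(\mathcal H,\Lambda_m)\le n^{-1/2}+4\,\mathbb E\sup_h|\tilde Psh|\le5n^{-1/2}+8\mathcal R_n+4\,\mathbb E\sup_h|Psh| .$$

Now draw $m$ fresh points. Give the first point in group $a$ the sign $\sigma_a$, and give every other point a fresh sign. These signs are i.i.d. given the points. Conditionally on $(\sigma_a)_a$, the signed average of $h$ has mean $q\,Psh$, where $q=1-(1-1/m)^m\ge1/2$. Jensen's inequality gives $\mathbb E\sup_h|Psh|\le2\mathcal R_m$. □

### A.3 Proof of Theorem 2: Upper Bound

By separability and monotone convergence, we may assume that $\mathcal H$ is finite. Fix $\Lambda$ and $\epsilon>\kappa_n$. For each $h$, choose $\lambda_h\in\Lambda$ with $P\lambda_hh\ge\Phi(h)-\epsilon$.

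**Stratifying by noise level:** For functions with $P|h|<\epsilon$, the gap is at most $P|h|+P_n|h|$. Their total contribution is at most $2\epsilon+C\mathcal R_n$, and we discard them.

For each remaining $h$, Lemma 1(a) gives a least integer $k(h)\ge2$ with $w_{k(h)/n}(h)\ge\epsilon$. Using minimality when $k(h)>2$, and $w_r\le2\sqrt r$ otherwise,

$$w_{k(h)/n}(h)\le2\epsilon+3n^{-1/2}.\tag{1}$$

Let $\mathcal H_k=\{h:k(h)=k\}$. Since $\epsilon$ is not admissible, every $\epsilon$-exposed family in $\mathcal H_k$ has fewer than $e^k$ members.

**Averaging near-optimal multipliers:** For $h,h'$ in a nonempty $\mathcal H_k$, set

$$A_{hh'}=\mathbf 1\{P\lambda_{h'}h>P\lambda_hh-\epsilon\}.$$

Join distinct $h,h'$ by an edge if $A_{hh'}+A_{h'h}\ge1$. Independent sets are $\epsilon$-exposed, and $A_{hh}=1$. So (F5) gives $p^\top Ap\ge e^{-k}/2$ for every probability vector $p$. By the minimax theorem, there is a distribution $\pi_k$ with $(A\pi_k)_h\ge e^{-k}/2$ for every $h\in\mathcal H_k$.

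Let $\rho_h$ be $\pi_k$ conditioned on $\{h':A_{hh'}=1\}$, so that $\rho_h\le2e^k\pi_k$. Put $\bar\lambda_h=\sum_{h'}\rho_h(h')\lambda_{h'}$. Then $P\bar\lambda_hh\ge\Phi(h)-2\epsilon$ and $P_n\bar\lambda_hh\le\hat\Phi(h)$. The functions $\bar\lambda_h$ do not depend on the sample, so symmetrization gives

$$\mathbb E\max_h(\Phi(h)-\hat\Phi(h))_+\le2\epsilon+2\,\mathbb E\max_h|P_n\sigma\bar\lambda_hh|.\tag{2}$$

**Bounding the signed averages:** Condition on the sample. For $h'\in\mathcal H_k$, let $Z_{k,h'}=\max_{h\in\mathcal H_k}|P_n\sigma\lambda_{h'}h|$. Shrinking coordinates cannot increase $K$. Hence (F2), contraction and Lemma 1(b) give

$$(\mathbb E_\sigma Z_{k,h'}^k)^{1/k}\le B:=C\Big(\mathbb E_\sigma\max_h|P_n\sigma h|+\max_h\hat w_{k(h)/n}(h)\Big).$$

Let $Y_k=(\sum_{h'}\pi_k(h')Z_{k,h'}^k)^{1/k}$. For $h\in\mathcal H_k$,

$$|P_n\sigma\bar\lambda_hh|\le\Big(\sum_{h'}\rho_h(h')Z_{k,h'}^k\Big)^{1/k}\le2e\,Y_k .$$

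Since $\mathbb E_\sigma Y_k^k\le B^k$, for $t\ge2$ we have

$$\Pr\nolimits_\sigma(\max_kY_k>tB)\le\sum_{k\ge2}t^{-k}\le2t^{-2}.$$

Thus $\mathbb E_\sigma\max_kY_k\le3B$. By (1) and Lemma 1(d), $\mathbb EB\le C(\epsilon+\mathcal R_n+n^{-1/2})$. Substitute into (2) and let $\epsilon\downarrow\kappa_n$. □

### A.4 Proof of Theorem 2: Lower Bound

Let $\epsilon$ be admissible. We may assume $\epsilon\ge C_1/\sqrt n$ for a large universal constant $C_1$. Set $t=\epsilon/1000$ and $c_1=1/(4c_0\sqrt{2c_0})$.

**Equalizing the noise:** Among $\epsilon$-exposed families in $\mathcal H$ with $M\ge2$ and $w_{(\log M)/n}(h_j)\ge t$ for all $j$, choose one with $M$ minimal. Let $\lambda_j$ be its multipliers and $r=(\log M)/n$. Since $t\le2\sqrt r$, taking $C_1$ large makes $M$ as large as we wish.

The set $J=\{j:w_r(h_j)\le2t\}$ has at least $M/2$ elements. Otherwise, $\lceil M/2\rceil$ members outside $J$ would form a smaller qualifying family, by Lemma 1(a) and $\log M\le2\log\lceil M/2\rceil$.

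**The model:** Let $\mu_k=\frac14+\frac12\lambda_k$, so that $P\mu_jh_j\ge P\mu_kh_j+\epsilon/2$ for $k\ne j$. Split $\mathcal X$ into $L$ cells of equal probability. Let $s_1,\dots,s_M$ be functions that take independent uniform signs on these cells, and set

$$\Lambda=\{\mu_k+s_k/4:1\le k\le M\}.$$

We have $\mathbb E(Ps_jh_j)^2\le1/L$. For large $L$, therefore, with probability at least $0.99$ the sample points lie in distinct cells and $|Ps_jh_j|\le c_1t/4$ for all $j$. The latter implies

$$\Phi(h_j)\ge P\mu_jh_j-c_1t/16.\tag{3}$$

**Typical indices:** Call $j\in J$ typical if

$$|(P_n-P)\mu_jh_j|\le\frac{c_1t}8,\qquad|\hat w_r(h_j)-w_r(h_j)|\le\frac t2,\qquad\max_k|(P_n-P)\mu_kh_j|\le\frac\epsilon8 .$$

For large $C_1$, the first two conditions each fail with probability at most $0.01$. This follows from Chebyshev's inequality and from Lemma 1(d) applied to $\{h_j\}$. For the third, symmetrization and Lemma 1(c) give

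$$\mathbb E\max_k|(P_n-P)\mu_kh_j|\le2\inf_\tau\Big\{P\psi_\tau(h_j)+\frac{\tau\log(2M)}n\Big\}\le4w_r(h_j)\le8t,$$

so it fails with probability at most $0.064$. Each $j\in J$ is thus typical with probability at least $0.9$. By Markov's inequality, with probability at least $0.8$ there are at least $M/4$ typical indices.

**An unlucky index:** Fix a sample with points in distinct cells and at least $M/4$ typical indices. The values $s_k(x_i)$ are then independent signs.

For typical $j$, apply (F1) with $u^2=(\log M)/(2c_0)$. Use $K(a,u)\ge K(a,\sqrt{\log M})/\sqrt{2c_0}$, Lemma 1(b) and $\hat w_r(h_j)\ge t/2$ to get

$$\Pr(P_ns_jh_j\le-c_1t)\ge M^{-1/2}/c_0 .$$

These events are independent, so one occurs with probability at least $1-e^{-\sqrt M/(4c_0)}$.

For typical $j$, there is also a $\tau$ with $P_n\psi_\tau(h_j)+r\tau\le3t$. Lemma 1(c) then gives $\Pr(P_ns_kh_j>9t)\le M^{-3}$. So, with probability at least $1-1/M$, we have $P_ns_kh_j\le9t$ for all $k$ and all typical $j$.

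Altogether, with probability at least $1/2$, inequality (3) holds and some $j$ satisfies

$$\begin{aligned}P_n(\mu_j+s_j/4)h_j&\le P\mu_jh_j+c_1t/8-c_1t/4,\\ P_n(\mu_k+s_k/4)h_j&\le P\mu_jh_j-\epsilon/2+\epsilon/8+9t/4\qquad(k\ne j).\end{aligned}$$

Then $\hat\Phi(h_j)\le P\mu_jh_j-c_1t/8$, and the gap is at least $c_1t/16$. By averaging, some fixed choice of signs gives $\Delta_n(\mathcal H,\Lambda)\ge c_1t/32$. □

### A.5 Proof of Corollary 1

Let $\epsilon$ be admissible, with family $h_1,\dots,h_M$. Adding two of the inequalities in Definition 1 gives $P(\lambda_j-\lambda_k)(h_j-h_k)\ge2\epsilon$. Together with Lemma 1(a), this yields

$$P|h_j-h_k|\ge2\epsilon\quad(j\ne k),\qquad\log M\ge n\epsilon^2/4.\tag{4}$$

Suppose $n\epsilon^2\ge4$, and keep $\lfloor e^{n\epsilon^2/4}\rfloor\ge e^{n\epsilon^2/8}$ members. By Hoeffding's inequality, a given pair has $P_n|h_j-h_k|<\epsilon$ with probability at most $e^{-n\epsilon^2/2}$. With probability at least $1/2$, no pair does, and the vectors $(h_j(x_i))_i$ are then $\epsilon\sqrt n$ apart in Euclidean distance. By (F4), $\mathcal R_n\ge c\epsilon^2$. Hence $\kappa_n\le C\sqrt{\mathcal R_n}+2n^{-1/2}$. Apply Theorem 2, noting that $\mathcal R_n\le1$.

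For the converse, use the distribution of Section 6 with $d=1$. Take all functions

$$h_s=y-\tfrac12+\tfrac12\sqrt{m/n}\,s(z),$$

where $s$ is $\pm1$-valued and constant on each of $m$ equal intervals. Then $\mathcal R_n\le\frac12n^{-1/2}+\frac12m/n\le m/n$.

By the Gilbert–Varshamov bound, at least $e^{m/8}$ choices of $s$ differ pairwise on at least a quarter of the intervals. The multipliers $(1+s)/2$ show that these $h_s$ are $\frac18\sqrt{m/n}$-exposed. Since $Ph_s^2\ge1/4$, Lemma 1(a) gives $\kappa_n\ge\frac18\sqrt{m/n}$, and Theorem 2 applies. □

### A.6 Proof of Corollary 2

The upper bound follows from (4). For the lower bound, let $F\subset\mathcal H$ be finite and $\epsilon$-separated, with $\log|F|\ge n\epsilon^2$. We may assume $\epsilon\ge C_2(\log n)/\sqrt n$ for a large constant $C_2$.

**Choosing a scale:** Let $V(\rho)$ be the largest number of points of $F$ in a closed $L_1$ ball of radius $\rho$ centered in $F$. Let $Q(\rho)$ be the largest size of a $\rho$-separated subset of $F$ in such a ball of radius $2\rho$. Then $V(2\rho)\le Q(\rho)V(\rho)$, while $V(2)=|F|$ and $V(\rho)=1$ for $\rho<\epsilon$.

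Iterating over $O(\log n)$ dyadic scales gives a $\rho\in[\epsilon/2,1]$ with $\log Q(\rho)\ge cn\epsilon^2/\log n$. Let $(h_j)$ be the corresponding separated set and $h_0$ its center.

**Exposing the points:** Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(a)=1/(\rho+|a|)$. On $[-2,2]$ we have $|\phi'|\le\ell:=\log(1+2/\rho)$. Set

$$G(h)=\frac{Ph}2+\frac{P\phi(h-h_0)}{2\ell},\qquad\lambda_j=\frac12+\frac{\phi'(h_j-h_0)}{2\ell},\qquad b_j=P\lambda_jh_j-G(h_j).$$

Then $\lambda_j\in[0,1]$ and $|b_j|\le3$. For $k\ne j$, Taylor's theorem and Cauchy–Schwarz give

$$\begin{aligned}P(\lambda_j-\lambda_k)h_j-b_j+b_k&=G(h_j)-G(h_k)-P\lambda_k(h_j-h_k)\\&\ge\frac1{4\ell}\,P\frac{(h_j-h_k)^2}{\rho+|h_j-h_0|+|h_k-h_0|}\ \ge\ \frac{\rho}{20\ell}.\end{aligned}$$

At least a fraction $c\rho/\ell$ of the $b_j$ lie in one interval of length $\rho/(40\ell)$. The corresponding functions are $\rho/(40\ell)$-exposed. For large $C_2$, their number $M$ satisfies

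$$\log M\ge cn\epsilon^2/\log n-C\log n\ge c'n\epsilon^2/\log n.$$

By Lemma 1(a), a small constant multiple of $v\epsilon/\log n$ is admissible. □

### A.7 Proof of Theorem 3

Let $e_a=P_n\mathbf 1_a(y-\frac12)$ and $v_a(f)=P_n\mathbf 1_a(y-f)$. We take $c_d\le1$, so that $m\le\sqrt n$.

**Fitting the noise:** Fix a smooth $\phi:\mathbb R^d\to[0,1]$, compactly supported in $(0,1)^d$, with $\int\phi\ge1/2$. Let $\phi_a$ be its copy rescaled to cube $a$.

By Chernoff's bound, all $P_n\phi_a\ge1/(4m)$, except with probability $me^{-n/(16m)}\le0.01$. Since $\mathbb E\sum_ae_a^2=1/(4n)$, we also have $\sum_ae_a^2\le25/n$ with probability at least $0.99$. On these events, set

$$\beta_a=e_a/P_n\phi_a,\qquad u=\sum_a\beta_a\phi_a,\qquad f_0=\tfrac12+u.$$

Then $v_a(f_0)=0$ for all $a$, and $\frac1m\sum_a\beta_a^2\le400m/n$.

The bumps have disjoint supports, so each derivative of $u$ of order $k\le d+1$ has $L_2$ norm at most $C_dm^{k/d}\sqrt{m/n}$. Let $\hat u$ be the Fourier transform. Cauchy–Schwarz and Plancherel, with $k=0$ and $k=d+1$, give

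$$\int|\zeta|^{d+1}|\hat u(\zeta)|^2\,d\zeta\le C_d\,m^{(2d+1)/d}/n.\tag{5}$$

**The fit is a stochastic classifier:** We follow the argument of [12]. Fourier inversion in polar coordinates gives $u(z)=\int_{S^{d-1}}F_\omega(\omega\cdot z)\,d\omega$, where

$$F_\omega(b)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat u(\rho\omega)|\rho|^{d-1}e^{i\rho b}\,d\rho$$

is real and smooth. Since $u(0)=0$, every $z\in[0,1]^d$ satisfies

$$u(z)=\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}F'_\omega(b)\big(\mathbf 1\{\omega\cdot z\ge b\}-\mathbf 1\{0\ge b\}\big)\,db\,d\omega .$$

Thus $u=\int f\,d\nu_+-\int f\,d\nu_-$ for positive measures $\nu_\pm$ on deterministic classifiers. By Cauchy–Schwarz and Plancherel, their masses $|\nu_\pm|$ are at most $C_d$ times the square root of the left side of (5). This is at most $1/2$ when $c_d$ is small. Halfspaces are closed under complement, so

$$f_0=\int f\,d\nu_++\int(1-f)\,d\nu_-+\big(\tfrac12-|\nu_-|\big)\cdot1+\big(\tfrac12-|\nu_+|\big)\cdot0$$

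is a probability mixture of deterministic classifiers.

**Equilibria:** We have $\mathcal L(f_0,\lambda)=P_ny=\mathcal L(f,1/R)$ for all $f$ and all $\lambda\in\Lambda_m$. Hence $(f_0,1/R)$ is an exact equilibrium. For any $\delta$-equilibrium, writing $v_a=v_a(f^*)$,

$$\delta\ge\sup_\lambda\mathcal L(f^*,\lambda)-\mathcal L(f_0,\lambda^*)=\sum_a\big(R(v_a)_+-v_a\big)\ge\sum_a|v_a|.\tag{6}$$

In particular, $\hat\Phi(y-f^*)\le\delta$.

**Population violation:** Let $\lambda$ equal $1$ on cubes with $e_a<0$ and $0$ on cubes with $e_a>0$, breaking ties by fair coins. Given $z_1,\dots,z_n$, its values are independent fair bits. So $\lambda$ is independent of the $z_i$, and

$$U=\sup_f\big|(P-P_n)\lambda(\tfrac12-f)\big|$$

has mean at most $C_d/\sqrt n$. By (6), every $\delta$-equilibrium satisfies

$$\Phi(y-f^*)\ge P\lambda(\tfrac12-f^*)\ge P_n\lambda(\tfrac12-f^*)-U\ge\sum_a(-e_a)_+-\delta-U .$$

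Each cube contains at least $n/(2m)$ points with probability at least $1/2$. Khintchine's inequality therefore gives $\mathbb E\sum_a(-e_a)_+\ge\frac1{16}\sqrt{m/n}$. This sum has bounded differences $1/n$. Hence, with probability at least $0.98$,

$$\sum_a(-e_a)_+-U\ge\tfrac1{16}\sqrt{m/n}-C_d/\sqrt n.$$

The right side is at least $\frac1{32}\sqrt{m/n}$ once $m$ exceeds a constant depending on $d$. None of the events used depends on $R$ or $\delta$. □

### A.8 Proof of Corollary 3

Parameterize halfspaces by $(\omega,b)\in S^{d-1}\times[-\sqrt d,\sqrt d]$. Perturbing the parameters by $\epsilon$ changes the classifier only on a slab of volume $O_d(\epsilon)$. Thus $\mathcal H_{\rm det}$ has covering numbers $O_d(\epsilon^{-d})$ in $L_1$ and $O_d(\epsilon^{-2d})$ in $L_2$. By (F6), $\mathcal H_{\rm sto}$ has $\log N(\epsilon)=O_d(\epsilon^{-2d/(d+1)})$. Solving for $\epsilon_n$ and applying Corollary 2 and Theorem 2 gives both upper bounds.

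The stochastic lower bound is Theorem 3 with $\delta=0$ and the largest permitted grid.

For the deterministic lower bound, let $M=\lceil n^{1/3}\rceil$. Let $f_j$ accept when the first coordinate of $z$ is at least $j/M$, and put $\lambda_j=1-f_j$. For $j\ne k$,

$$P(\lambda_j-\lambda_k)(y-f_j)=\tfrac12P|f_j-f_k|\ge\frac1{2M}.$$

Since $P(y-f_j)^2=1/2$, Lemma 1(a) gives $\kappa_n\ge c\sqrt{\log n/n}$. Theorem 2 completes the proof. □
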